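\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bal}{\bar{\lambda}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\comb}{\mathbf{x}^\bullet}
\newcommand{\xnf}{\mathbf{x}_{\mathrm{nf}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
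\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{A short proof that synchronization removes\\ stochastic gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the noise reduction theorem of Boffi and Slotine for quorum stochastic gradient descent: as the number of agents and the coupling gain grow, the center of mass of the agents converges almost surely to the noise-free gradient flow. The proof applies It\^o's formula once, to a quadratic function, and bounds the drift by an elementary pointwise inequality. It needs no contraction theory, no preliminary synchronization estimate, and no Taylor expansion. Both of the main assumptions of the original argument, a bound on third derivatives and a postulated robustness of the flow to random perturbations, turn out to be unnecessary. The convergence is uniform on bounded time intervals, and the probability of a deviation is exponentially small in the number of agents, uniformly over all large gains.
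\end{abstract}

\section{Introduction}
\label{sec:intro}
One way to parallelize stochastic gradient descent (SGD) is to run $p$ copies of it and pull each copy, with a gain $k$, towards a shared variable. In Elastic Averaging SGD \citep{easgd} this variable is a filtered average of the copies. In quorum SGD (QSGD), introduced by \citet{bs}, it is their center of mass. The main theorem of the latter paper, its Thm.~3.2, states that the center of mass converges almost surely to the deterministic gradient flow as $p\to\infty$ and $k\to\infty$, even when the objective is not convex.

The original proof adapts an argument of \citet{tsp} and has four stages. A virtual system shows that noiseless agents synchronize. The stochastic contraction theorem of \citet{pts} turns this into a bound on the expected spread of the noisy agents. A Taylor expansion, with third derivatives bounded by Assumption~2.1 of \citet{bs}, then bounds the expected distortion in the drift of the center of mass. The last stage passes from a drift error that is small in expectation to a trajectory error that is small almost surely. This passage is postulated, as their Assumption~2.2.

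Strong coupling has also been studied by other methods. \citet{katz} treats stochastic differential equations of fixed dimension that a large drift forces onto a manifold. For infinite populations, \citet{lp} construct invariant manifolds of the mean-field equation under a one-sided Lipschitz condition and growth conditions, and \citet{qt} analyze the FitzHugh--Nagumo model with a Hopf--Cole transformation. In optimization it is customary to combine an estimate for the error of the average with an estimate for the spread of the agents, typically in expectation and for Lipschitz gradients \citep{kolo,bkpp}.

We borrow this last decomposition, and add the two quantities with a \emph{small} weight on the spread. The small weight makes the It\^o correction small. Once the weight is fixed, a large gain absorbs the nonlinearity for each agent separately, wherever that agent is. We therefore never need to show that the agents are close to one another. Since the resulting inequality holds path by path, almost sure convergence comes directly from Gr\"onwall's lemma and a tail bound for one scalar martingale.

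Sec.~\ref{sec:prelim} fixes the model and the hypotheses. Sec.~\ref{sec:sync} contains the whole proof and compares the statement with the original one. Sec.~\ref{sec:conv}, which the proof does not use, recovers the explicit QSGD bounds of \citet{bs} when third derivatives are bounded. Sec.~\ref{sec:conc} concludes.

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{QSGD in continuous-time}
Let $f\in\mathcal{C}^2(\mathbb{R}^n,\mathbb{R})$ be the objective, and write $\bg=-\nabla f$. With learning rate $\eta$ and batch size $b$, the QSGD system is
\begin{equation}
    d\bx^i=\left(\bg(\bx^i)+k(\comb-\bx^i)\right)dt+\sqrt{\frac{\eta}{b}}\,\bB(\bx^i)\,d\bW^i,
    \qquad \comb=\frac1p\sum_{i=1}^p\bx^i,
    \label{eqn:qsgd}
\end{equation}
where $\bW^1,\dots,\bW^p$ are independent Wiener processes. For each pair $(k,p)$ we take a solution of (\ref{eqn:qsgd}). The solutions live on one probability space, and the dependence between different pairs is arbitrary. The noise-free trajectory is defined by
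\begin{equation}
    \dot{\bx}_{\mathrm{nf}}=\bg(\xnf),\qquad \xnf(0)=\comb(0).
    \label{eqn:nf}
\end{equation}
We write $\bSig=\bB\bB^T$, and denote the deviations from the center of mass and their mean square by
\begin{equation*}
    \bu^i=\bx^i-\comb,\qquad S=\frac1p\sum_i\Vert\bu^i\Vert^2 .
\end{equation*}
All norms are Euclidean. Note that $\sum_i\bu^i=0$.

\subsection{Background on martingales}
Apart from It\^o's formula and the lemmas of Gr\"onwall and Borel--Cantelli, we use one textbook fact \citep[Ch.~IV]{ry}. If $M$ is a continuous local martingale with $M_0=0$ whose quadratic variation $[M]$ never exceeds a constant $v>0$, then
\begin{equation}
    \Prob\Big(\sup_t M_t> a\Big)\le \exp\left(-\frac{a^2}{2v}\right)\qquad\text{for all }a>0.
    \label{eqn:mart}
\end{equation}
This is the maximal inequality for the positive supermartingale $\exp(\theta M-\theta^2[M]/2)$ with $\theta=a/v$.

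\subsection{Assumptions}
The first assumption names the two constants on which the synchronization bound of \citet[Lemma~3.1]{bs}, and hence their theorem, depends.

\begin{assumption}
\label{as:const}
There are constants $\bal$ and $C>0$ such that $-\nabla^2f(\bx)\le\bal\bI$ and $\Tr\bSig(\bx)\le C$ for all $\bx$. We set $\sigma^2=\eta C/b$.
\end{assumption}

Integrating the Hessian bound along a segment gives
\begin{equation}
    \langle\bx-\by,\ \bg(\bx)-\bg(\by)\rangle\le\bal\Vert\bx-\by\Vert^2 .
    \label{eqn:osl}
\end{equation}
The second assumption prevents the starting points from escaping to infinity with $k$ and $p$.

\begin{assumption}
\label{as:init}
There is a constant $R$ such that $\frac1p\sum_i\Vert\bx^i(0)\Vert^2\le R^2$ for all $k$ and $p$.
\end{assumption}

The original paper leaves this implicit when it discards exponential transients. Sec.~\ref{ssec:disc} shows that the theorem is false without some such condition, and Sec.~\ref{ssec:ext} allows $R$ to be random.

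Assumption~\ref{as:init} gives $S(0)\le R^2$ and $\Vert\xnf(0)\Vert\le R$. By (\ref{eqn:osl}), $\frac{d}{dt}\Vert\xnf\Vert^2\le(2\bal+1)\Vert\xnf\Vert^2+\Vert\bg(0)\Vert^2$. Hence for each $T$ there is a constant $R_T$, independent of $k$ and $p$, with $\Vert\xnf\Vert\le R_T$ on $[0,T]$.

\section{Synchronization and noise}
\label{sec:sync}
We first prove the inequality that determines how large the gain must be, and then the theorem. In this section we enlarge $\bal$ if necessary so that $\bal\ge0$.

\subsection{A sufficient coupling gain}
The following lemma uses the device familiar from the proof of Korovkin's approximation theorem \citep{korovkin}: continuity handles nearby points, and a large quadratic handles the rest.

\begin{lem}
\label{lem:gain}
For every $r>0$ there is a $K>0$ such that, for all $\bx\in\mathbb{R}^n$ and all $\Vert\by\Vert,\Vert\bz\Vert\le r$,
\begin{equation*}
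    \langle\bx-\bz,\ \bg(\bx)-\bg(\by)\rangle\le1+K\Vert\bx-\by\Vert^2 .
\end{equation*}
\end{lem}
\begin{proof}
Put $s=\Vert\bx-\by\Vert$. The left side vanishes when $s=0$ and is uniformly continuous on bounded sets, so there is an $s_0>0$ such that it is at most $1$ whenever $s\le s_0$. Let $G$ be the maximum of $\Vert\bg\Vert$ on the ball of radius $r$. By (\ref{eqn:osl}), the left side equals
\begin{equation*}
    \langle\bx-\bz,\ \bg(\bx)-\bg(\bz)\rangle+\langle\bx-\bz,\ \bg(\bz)-\bg(\by)\rangle\le\bal(s+2r)^2+2G(s+2r),
\end{equation*}
and for $K$ large this is at most $Ks^2$ for all $s\ge s_0$.
\end{proof}

\subsection{Reduction of noise}

\begin{thm}[Synchronization removes stochastic gradient noise]
\label{thm:main}
Let Assumptions~\ref{as:const} and~\ref{as:init} hold. Fix $T>0$, and let $D_{k,p}=\sup_{t\le T}\Vert\comb(t)-\xnf(t)\Vert$ for the system with gain $k$ and $p$ agents. For every $\delta\in(0,1)$ there are positive constants $K$, $p_0$ and $c$ such that
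\begin{equation}
    \Prob\left(D_{k,p}>\delta\right)\le \exp(-cp)\qquad\text{for all }k\ge K\text{ and }p\ge p_0 .
    \label{eqn:tail}
\end{equation}
Consequently,
\begin{equation}
    \lim_{k\to\infty}\ \limsup_{p\to\infty}\ D_{k,p}=0\qquad\text{almost surely.}
    \label{eqn:as}
\end{equation}
\end{thm}

Each solution is defined only up to a null set, so (\ref{eqn:as}) is understood along any sequence of gains tending to infinity. The threshold $K$ does not depend on the sequence.

\begin{proof}
Define a weight $a\in(0,1)$ by
\begin{equation}
    a\left(R^2+1+2(1+\sigma^2)T\right)\exp(2\bal T)=\delta^2,
    \label{eqn:a}
\end{equation}
and take $K$ from Lemma~\ref{lem:gain} with $r=R_T+1/a$. Let $k\ge K$ and $p\ge p_0=1/a$, and set
\begin{equation*}
    \be=\comb-\xnf,\qquad V=\Vert\be\Vert^2+aS,\qquad \bz=\comb-\be/a .
\end{equation*}
As a function of $\bx^1,\dots,\bx^p$ and $\xnf$, the quadratic $V$ has derivatives
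\begin{equation*}
    \nabla_{\bx^i}V=\frac2p(\be+a\bu^i)=\frac{2a}{p}(\bx^i-\bz),\qquad
    \nabla^2_{\bx^i}V=\frac2p\Big(a+\frac{1-a}{p}\Big)\bI,\qquad
    \nabla_{\xnf}V=-2\be .
\end{equation*}
Write the drift of agent $i$ as $\bg(\comb)+\left(\bg(\bx^i)-\bg(\comb)\right)-k\bu^i$. Since $\sum_i\bu^i=0$, It\^o's formula gives
\begin{align}
    dV={}&2\langle\be,\ \bg(\comb)-\bg(\xnf)\rangle\,dt\nonumber\\
    &+\frac{2a}{p}\sum_i\Big[\langle\bx^i-\bz,\ \bg(\bx^i)-\bg(\comb)\rangle-k\Vert\bx^i-\comb\Vert^2\Big]dt\nonumber\\
    &+\Big(a+\frac{1-a}{p}\Big)\frac{\eta}{bp}\sum_i\Tr\bSig(\bx^i)\,dt+dM,
    \label{eqn:ito}
\end{align}
where $M_0=0$ and $dM=\frac2p\sqrt{\eta/b}\,\sum_i\langle\be+a\bu^i,\bB(\bx^i)d\bW^i\rangle$.

Let $\tau$ be the smaller of $T$ and the first time at which $V\ge1$. Before $\tau$ we have $\Vert\be\Vert\le1$, so both $\comb=\xnf+\be$ and $\bz=\xnf-(1/a-1)\be$ have norm at most $r$. The first drift term in (\ref{eqn:ito}) is at most $2\bal V$ by (\ref{eqn:osl}). The second is at most $2a$ by Lemma~\ref{lem:gain}. The third is at most $2a\sigma^2$ because $1/p\le a$. As $V(0)\le aR^2$, we obtain
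\begin{equation}
    V(t)\le aR^2+2a(1+\sigma^2)T+M_t+2\bal\int_0^tV(s)\,ds\qquad\text{for }t\le\tau .
    \label{eqn:path}
\end{equation}
Before $\tau$ we also have
\begin{equation*}
    \frac{d[M]}{dt}\le\frac{4\sigma^2}{p^2}\sum_i\Vert\be+a\bu^i\Vert^2=\frac{4\sigma^2}{p}\left(\Vert\be\Vert^2+a^2S\right)\le\frac{4\sigma^2}{p}.
\end{equation*}
By (\ref{eqn:mart}), applied to $M$ stopped at $\tau$, the event that $M\le a$ on $[0,\tau]$ has probability at least $1-\exp(-cp)$, where $c=a^2/(8\sigma^2T)$. On this event, (\ref{eqn:path}), Gr\"onwall's lemma and (\ref{eqn:a}) give $V\le\delta^2<1$ on $[0,\tau]$. By continuity of $V$ this forces $\tau=T$, and so $D_{k,p}\le\delta$. This proves (\ref{eqn:tail}).

The bound (\ref{eqn:tail}) is summable in $p$. By Borel--Cantelli, $\limsup_pD_{k,p}\le\delta$ almost surely for each $k\ge K$. Taking $\delta=1/2,1/3,\dots$ proves (\ref{eqn:as}).
\end{proof}

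\subsection{Discussion}
\label{ssec:disc}
Applying Thm.~\ref{thm:main} with $T=1,2,\dots$ gives the conclusion of Thm.~3.2 of \citet{bs} at all times $t$ simultaneously. Neither their Assumption~2.1 nor their Assumption~2.2 has been used. We write the inner limit as an upper limit because the starting points for different $p$ need not be related. Since $c$ does not depend on $k$, the two limits may also be taken together: by (\ref{eqn:tail}) and Borel--Cantelli, $D_{k_p,p}\to0$ almost surely for every sequence $k_p\to\infty$.

The supremum cannot be extended to all $t\ge0$. For $n=1$, $f(x)=x^2/2$ and $\bB=1$, the difference $\comb-\xnf$ is an Ornstein--Uhlenbeck process, whose paths are almost surely unbounded for every $k$ and $p$.

Nor can Assumption~\ref{as:init} simply be dropped. Take $n=1$, $f=\arctan$ and $\bB=0$, so that all derivatives of $f$ are bounded and $-1\le\bg<0$. For even $p$, start half of the agents at $p$ and half at $-p$. Then $|\comb(t)|\le t$ and $|\bu^i(t)|\ge p\exp(-kt)-t$. For fixed $k$, it follows that $\bg(\bx^i)\to0$ as $p\to\infty$, uniformly in $i$ and in $t\le T$. Hence $\comb(t)\to0$, whereas $\xnf(t)$ is negative for $t>0$ and does not depend on $k$ or $p$.

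\subsection{Extension to random initialization and multiple learning rates}
\label{ssec:ext}
Suppose that the starting points are random and that $Z=\sup_{k,p}\frac1p\sum_i\Vert\bx^i(0)\Vert^2$ is almost surely finite. By the strong law of large numbers, this holds when they are the first $p$ terms of an i.i.d.\ sequence with finite second moment. The bound on $[M]$ does not involve the starting points. The proof therefore bounds $\Prob(D_{k,p}>\delta,\ Z\le R^2)$ as in (\ref{eqn:tail}), and a union over integers $R$ gives (\ref{eqn:as}).

The learning rate entered only through the inequality $\frac{\eta}{b}\Tr\bSig\le\sigma^2$. Each agent may thus have its own rate $\eta_i$, provided that $\eta_iC/b\le\sigma^2$ for a common constant $\sigma^2$.

\section{Convergence analysis}
\label{sec:conv}
\citet{bs} also give explicit bounds for QSGD in terms of third derivatives. For completeness we derive them here with the same constants. The decomposition into distortion and averaged noise is theirs, and we only replace the appeals to contraction theory by direct calculation.

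Let the starting points be deterministic, and let Assumption~\ref{as:const} hold with $\bal$ of either sign. Suppose that $f\in\mathcal{C}^3$ and that $-Q\bI\le\nabla^2g_j\le Q\bI$ for each component $g_j$ of $\bg$. (Their Assumption~2.1 displays only the upper bound, but their estimate of the distortion uses both.) We use the following fact twice. If a nonnegative It\^o process $Y$ has drift at most $\beta-\gamma Y$, with $\beta\ge0$ and $\gamma>0$, then
\begin{equation}
    \Exp Y(t)\le Y(0)\exp(-\gamma t)+\beta/\gamma .
    \label{eqn:drift}
\end{equation}
To see this, apply It\^o's formula to $\exp(\gamma t)Y$, localize, and use Fatou's lemma.

The distortion is $\beps=\frac1p\sum_i\bg(\bx^i)-\bg(\comb)$. Jensen's inequality for the convex functions $\frac Q2\Vert\bx\Vert^2\pm g_j(\bx)$ gives $|\epsilon_j|\le QS/2$, so $\Vert\beps\Vert\le\sqrt n\,QS/2$. By It\^o's formula and (\ref{eqn:osl}), the drift of $S$ is at most
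\begin{equation*}
    \frac2p\sum_i\langle\bu^i,\ \bg(\bx^i)-\bg(\comb)\rangle-2kS+\frac{p-1}{p}\sigma^2\le-2(k-\bal)S+\frac{p-1}{p}\sigma^2 .
\end{equation*}
For $k>\bal$, (\ref{eqn:drift}) now yields the distortion bound found in the proof of their Thm.~3.2,
\begin{equation}
    \Exp\Vert\beps(t)\Vert\le\frac{(p-1)\sqrt n\,Q\sigma^2}{4p(k-\bal)}+\frac{\sqrt n\,Q}{2}S(0)\exp\left(-2(k-\bal)t\right).
    \label{eqn:eps}
\end{equation}
Their Thm.~5.1 follows, with its transient written out.

\begin{thm}
Suppose in addition that $\nabla^2f\ge\lambda\bI$ with $\lambda>0$, and let $\bx^*$ be the minimizer of $f$. For all $k\ge0$ and $t\ge0$,
\begin{align*}
    \Exp\Vert\comb(t)-\bx^*\Vert\le{}&\frac{Q(p-1)C\sqrt n\,\eta}{4pb\lambda(\lambda+k)}+\sqrt{\frac{\eta C}{2bp\lambda}}\\
    &+\left(\Vert\comb(0)-\bx^*\Vert+\frac{\sqrt n\,QS(0)}{2(\lambda+2k)}\right)\exp(-\lambda t).
\end{align*}
\end{thm}
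\begin{proof}
We have $\bg(\comb)=-\bH(\comb-\bx^*)$ with $\bH=\int_0^1\nabla^2f(\bx^*+s(\comb-\bx^*))\,ds\ge\lambda\bI$. Let $\bw$ solve the linear equation $\dot\bw=-\bH\bw+\beps$ with $\bw(0)=\comb(0)-\bx^*$. Then
\begin{equation*}
    \Vert\bw(t)\Vert\le \Vert\bw(0)\Vert\exp(-\lambda t)+\int_0^t\exp(-\lambda(t-s))\Vert\beps(s)\Vert\,ds .
\end{equation*}
Taking expectations and using (\ref{eqn:eps}) with $\bal=-\lambda$ produces the first and third terms of the bound. The remainder $\bv=\comb-\bx^*-\bw$ starts at zero and satisfies $d\bv=-\bH\bv\,dt+\frac1p\sqrt{\eta/b}\sum_i\bB(\bx^i)d\bW^i$. The drift of $\Vert\bv\Vert^2$ is thus at most $\sigma^2/p-2\lambda\Vert\bv\Vert^2$. By (\ref{eqn:drift}) and the Cauchy--Schwarz inequality, $\Exp\Vert\bv\Vert\le\sqrt{\sigma^2/(2p\lambda)}$, which is the second term.
\end{proof}

\section{Conclusion}
\label{sec:conc}
We proved the noise reduction theorem for QSGD by following a single quantity, the squared error of the center of mass plus a small multiple of the spread. Choosing the weight before the gain replaces the synchronization and distortion estimates by one pointwise inequality, and the almost sure limit needs no robustness postulate. Beyond $\mathcal{C}^2$ regularity, the objective needs only a lower bound on its Hessian, and its gradient may grow arbitrarily fast.

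\begin{thebibliography}{11}

\bibitem[Boffi and Slotine(2020)]{bs}
N.~M. Boffi and J.-J.~E. Slotine.
A continuous-time analysis of distributed stochastic gradient.
\emph{Neural Computation}, 32(1):36--96, 2020. Numbering refers to arXiv:1812.10995.

\bibitem[Borovykh et~al.(2020)]{bkpp}
A.~Borovykh, N.~Kantas, P.~Parpas, and G.~A. Pavliotis.
On stochastic mirror descent with interacting particles: convergence properties and variance reduction.
arXiv:2007.07704, 2020.

\bibitem[Katzenberger(1991)]{katz}
G.~S. Katzenberger.
Solutions of a stochastic differential equation forced onto a manifold by a large drift.
\emph{Annals of Probability}, 19:1587--1628, 1991.

\bibitem[Koloskova et~al.(2020)]{kolo}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich.
A unified theory of decentralized SGD with changing topology and local updates.
arXiv:2003.10422, 2020.

\bibitem[Korovkin(1953)]{korovkin}
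P.~P. Korovkin.
On convergence of linear positive operators in the space of continuous functions.
\emph{Doklady Akademii Nauk SSSR}, 90:961--964, 1953.

\bibitem[Lu\c{c}on and Poquet(2018)]{lp}
E.~Lu\c{c}on and C.~Poquet.
Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction, a slow-fast dynamics approach.
arXiv:1802.06410, 2018.

\bibitem[Pham et~al.(2009)]{pts}
Q.-C. Pham, N.~Tabareau, and J.-J. Slotine.
A contraction theory approach to stochastic incremental stability.
\emph{IEEE Transactions on Automatic Control}, 54(4):816--820, 2009.

\bibitem[Qui\~{n}inao and Touboul(2018)]{qt}
C.~Qui\~{n}inao and J.~D. Touboul.
Clamping and synchronization in the strongly coupled FitzHugh--Nagumo model.
arXiv:1804.06758, 2018.

\bibitem[Revuz and Yor(1999)]{ry}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

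\bibitem[Tabareau et~al.(2010)]{tsp}
N.~Tabareau, J.-J. Slotine, and Q.-C. Pham.
How synchronization protects from noise.
\emph{PLoS Computational Biology}, 6(1):e1000637, 2010.

\bibitem[Zhang et~al.(2015)]{easgd}
S.~Zhang, A.~Choromanska, and Y.~LeCun.
Deep learning with elastic averaging SGD.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\end{thebibliography}

\end{document}
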